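# Order-optimal dynamic self-triggered control for weakly damped nonlinear systems based on extrapolated Lyapunov function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-triggered control (STC), each sample of the state is used to schedule the following one. Hertneck and Allgöwer enlarged the sampling intervals by storing the last $m$ values of a Lyapunov function and letting the next value rise to their average. We determine how much such a window can achieve. We consider undisturbed, weakly damped systems with a quadratic Lyapunov function of decay rate $\zeta$ and known bounds on $k$ derivatives of the vector field. For all these systems, a mechanism must bound each sampled Lyapunov value by the largest of the previous $m$, and it must regain this property within one window from any memory content. For small $m\zeta$ and even state dimension at least $2m$, the best average interval that can be guaranteed on the systems that tolerate slow sampling has exact order $(m\zeta)^{1/\min\{m,k\}}$. This order is attained by extrapolating the stored values. The converse holds even for mechanisms that store the full state. In contrast, on one of these systems the hybrid Lyapunov approach with the same window and Lyapunov function yields at most $11m\zeta$, for any number of parameter sets. For a linear oscillator and small $\zeta$, a window of length three achieves at least 30% of the largest stabilizing average interval.

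## I. Introduction

Control loops that share a network or a processor should take as few samples as their stability permits. Event- and self-triggered control pursue this aim by letting the state decide when to sample [3]. In self-triggered control (STC), the decision is taken one sample ahead and therefore rests on a prediction. For nonlinear systems, predictions have been obtained from Lipschitz bounds [4] and from higher-order Lie derivatives of a known model [5], [6]. For known linear systems, strategies with nearly maximal average interval under a given trigger condition are computed in [7].

Motivated by dynamic event-triggering [8], Hertneck and Allgöwer [1] introduced an STC mechanism with memory. It keeps the last $m$ sampled values of a Lyapunov function $V$ in a finite-impulse-response (FIR) filter. It then picks the longest interval for which a hybrid Lyapunov function [9] certifies that the next value does not exceed their average. The extension [2] adds disturbances and other filters. Both papers report large savings in simulations, and [1] notes that further parameter sets for the hybrid Lyapunov function typically reduce conservatism. We are not aware of a published result on the largest gain that a window of length $m$ permits.

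We determine this gain for weakly damped systems. Let $\zeta$ be the decay rate of a quadratic $V$ under continuous feedback, let $k$ derivatives of the vector field have known bounds, and put $p=\min\{m,k\}$. For exact samples and small $m\zeta$, we prove the following.

1. A mechanism that extrapolates the stored values keeps the window guarantee of [1] at the sampling instants. On every system that tolerates slow sampling, its average interval is at least of order $(m\zeta)^{1/p}$ (Theorems 1 and 2).
2. No mechanism that gives this guarantee for the whole class has a better order, if the state dimension is even and at least $2m$ (Theorem 3).
3. On the system used for this converse, the approach of [1] with the same $V$ stays below $11m\zeta$, even with parameter sets tailored to that system (Theorem 4).

Thus, up to $m=k$, every additional stored value improves the exponent of $\zeta$, whereas averaging only improves the prefactor. For $k=1$, the order $m\zeta$ cannot be beaten.

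Several ingredients are classical. Extrapolation by finite differences underlies multistep integrators [10], and Lyapunov functions were used for step-size selection in [11]. Comparing with the largest of the last $m$ values is the nonmonotone criterion of [12]. Our converse uses the indistinguishability method of information-based complexity [13]. Past samples have also been used to estimate disturbances in STC [4] and to adapt a sampling period [14].

Section II defines the systems and mechanisms, and Section III gives two preliminary estimates. The new mechanism and the converse results are in Section IV. Section V treats an example, and Section VI concludes. The proofs are in the Appendix.

### Notation and definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm of a multilinear map. For a function $g$ that is $C^l$ away from the origin, let
$$\|g\|_{s,l}:=\max_{0\le i\le l}\ \sup_{z\neq0}\ |z|^{i-s}\|D^ig(z)\|.$$
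We identify $\mathbb C^r$ with $\mathbb R^{2r}$. Euler's number is $\mathrm e$ and the imaginary unit is $\mathrm i$.

## II. Setup

We consider the sampled-data system
$$\dot x=F(x,\hat x),\qquad \hat x(t)=x(t_j)\quad\text{for }t\in[t_j,t_{j+1}),\tag{1}$$
with $x\in\mathbb R^n$ and $t_0=0$. With $e=\hat x-x$ and $f(x,e)=F(x,x+e)$, this is the model of [1]. We use a quadratic Lyapunov function and choose coordinates in which $V(x)=|x|^2$. We write $x_j=x(t_j)$, $V_j=V(x_j)$ and $h_j=t_{j+1}-t_j$. The solution of $\dot y=F(y,x)$, $y(0)=x$, is denoted by $\Phi_t(x)$, so that $x_{j+1}=\Phi_{h_j}(x_j)$.

Fix an integer $k\ge1$ and numbers $M\ge2$ and $\zeta\in(0,\frac12]$.

**Assumption 1.** With $d(x):=-2x^\top F(x,x)$,

- (a) $F(0,0)=0$ and $\|F\|_{1,k}\le M$,
- (b) $d(x)\ge\zeta V(x)$ for all $x$,
- (c) $\|d\|_{2,k}\le M\zeta$.

Let $\mathcal P$ be the class of all such $F$ in dimension $n$. Item (a) implies that $F$ is $M$-Lipschitz. For suitable $M$, it holds for linear systems and for smooth systems that are homogeneous of degree one. Items (b) and (c) say that the continuous loop dissipates at a rate of order $\zeta$, like a conservative system with a small damping term. Remark 1 explains how (c) can be dropped.

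As in [1], a dynamic STC mechanism has the form
$$h_j=\Gamma(x_j,\eta_j)\in(0,\infty),\qquad \eta_{j+1}=S(\eta_j,x_j).\tag{2}$$
We allow $\eta$ to take values in an arbitrary set, and we require no regularity of $\Gamma$ and $S$. The mechanism also specifies a *nominal initialization*, which gives $\eta_0$ as a function of $x_0$.

**Definition 1.** A mechanism *has window $m$* if, for every $F\in\mathcal P$ and every $x_0$, the inequality
$$V_{j+1}\le Q_j:=\max\{V_i:\ \max\{0,j-m+1\}\le i\le j\}\tag{3}$$
holds for all $j\ge0$ under the nominal initialization, and for all $j\ge m-1$ under every initialization.

The second requirement expresses that the guarantee rests on the last $m$ samples only, whatever else is stored. The mechanism of [1] has window $m$ if its parameter sets are valid on $\mathcal P$ and it is initialized as in [1, Remark 1]. Indeed, its stability proof is based on a strict version of (3).

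We measure performance by the average interval $h_{\rm av}:=\liminf_{j\to\infty}t_j/j$. Put
$$\bar h:=\frac1{6M},\qquad t_{\min}:=\frac{\zeta}{28M^2}.\tag{4}$$

**Definition 2.** We denote by $h^\star(F)$ the largest $h\le\bar h$ such that $V(\Phi_t(x))\le\mathrm e^{-\zeta t/2}V(x)$ for all $x$ and all $t\in[0,h]$. The system *tolerates slow sampling* if $h^\star(F)=\bar h$.

A mechanism may depend on $n,k,M,\zeta$ and $m$, but it is not told $h^\star(F)$. Our goal is to maximize $h_{\rm av}$ among the mechanisms with window $m$.

## III. Preliminaries

We first recall the estimate on which [1] and [2] are based. It is taken from [1, Proposition 1 and its proof] and goes back to [9].

**Proposition 1.** Suppose that a locally Lipschitz $W\ge0$ with $W(0)=0$, a continuous $H\ge0$ and constants $L,\gamma>0$, $\epsilon\in\mathbb R$ satisfy
$$\begin{aligned}\langle\nabla W(e),-f(x,e)\rangle&\le LW(e)+H(x,e),\\ \langle\nabla V(x),f(x,e)\rangle&\le-\epsilon V(x)-H^2(x,e)+\gamma^2W^2(e)\end{aligned}\tag{5}$$
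almost everywhere in an open neighborhood of $(x,e)=(0,0)$. Let $\Lambda>0$, $a=\max\{-\epsilon,2(L-\Lambda)\}$ and
$$0<h<T_{\max}(\gamma,\Lambda):=\int_0^\infty\frac{ds}{\gamma s^2+2\Lambda s+\gamma}.$$
Then there is a positive function $\phi$ on $[0,h]$ such that $U=V(x)+\gamma\phi(\tau)W^2(e)$ satisfies $\dot U\le aU$ almost everywhere along every solution of $\dot x=f$, $\dot e=-f$, $\dot\tau=1$ in that neighborhood with $\tau\in[0,h]$.

Here $\phi$ solves $\dot\phi=-2\Lambda\phi-\gamma(\phi^2+1)$, which gives
$$\dot U\le-\epsilon V+2(L-\Lambda)\gamma\phi W^2-(H-\gamma\phi W)^2 .$$

Such data exist uniformly on $\mathcal P$. We have $|f|\le M(2|x|+|e|)$ and $\langle\nabla V,f\rangle\le-\zeta V+2M|x||e|$. By Young's inequality, (5) holds for each $\theta\in(0,1]$ with $W=\sqrt\theta|e|/(4M)$, $H=\sqrt\theta|f|/(4M)$, $\epsilon=\zeta-\theta$, $\gamma=6M^2/\theta$ and any $L>0$.

**Definition 3.** A pair $(h,a)$ is *certified* for $F$ if it arises from some data as in Proposition 1. A sampling sequence is *$m$-certified* if for every $j$ there is a certified pair $(h_j,a_j)$ with $\mathrm e^{a_jh_j}V_j\le Q_j$.

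The data, including $W$ and $H$, may depend on $F$ and on $j$. With the initialization of [1, Remark 1], both [1, Algorithm 1] and the FIR mechanism of [2] generate $m$-certified sequences, for every choice of parameter sets.

Our mechanism uses the following estimate instead.

**Proposition 2.** There is $K\ge1$, depending only on $k$ and $M$, such that the following holds for all $F\in\mathcal P$.

(i) $|\Phi_t(x)-x|\le|x|/2$ for $t\le\bar h$, and $h^\star(F)\ge2t_{\min}$.

(ii) Let $1\le p\le k$, $h\in[t_{\min},\bar h]$ and $\sigma\ge0$ with $(p-1)\sigma\le h$. If $y_{i+1}=\Phi_{h-(p-1-i)\sigma}(y_i)$ for $i=0,\dots,p-1$, then
$$\Big|\sum_{i=0}^p(-1)^{p-i}\binom piV(y_i)\Big|\le Kh(h^p+\sigma)V(y_{p-1}).\tag{6}$$

*Proof.* See Appendix A.

## IV. Dynamic STC with order-optimal sampling intervals

We first describe the mechanism and its guarantees, and then turn to the converse results. From now on, $p:=\min\{m,k\}$.

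### A. General idea for the extrapolating mechanism

During an interval of length $h$, damping lowers $V$ by a fraction of order $\zeta h$, while sampling may raise it by a fraction of order $h^2$. A worst-case bound therefore gives $h$ of order $\zeta$. Averaging makes the decrease of about $m$ intervals available, which gives $h$ of order $m\zeta$.

The stored values also show what sampling actually does to the system at hand. If consecutive intervals are nearly equal, then by (6) the FIR filter
$$\hat V_j:=\sum_{l=1}^p(-1)^{l+1}\binom pl V_{j+1-l}\tag{7}$$
predicts $V_{j+1}$ with a relative error of order $h^{p+1}$. For $p=3$, for example, $\hat V_j=3V_j-3V_{j-1}+V_{j-2}$. Only this error has to be covered by the available decrease $m\zeta h$. This suggests $h^p\approx m\zeta$.

### B. Choosing the next sampling interval

The dynamic variable $\eta_j$ consists of the register $(V_{j-m+1},\dots,V_{j-1})$ of [1] and a counter $N_j\in\{0,1,\dots\}$. Nominally, $N_0=0$ and the register is filled with $V_0$. As reference value we use either
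$$R_j=\max\Big\{V_j,\ \frac1m\sum_{l=0}^{m-1}V_{j-l}\Big\}\qquad\text{or}\qquad R_j=V_j.\tag{8}$$
We call these the *averaged* and the *monotone* reference. The former corresponds to [1], including its fall-back strategy.

The intervals grow in increments of
$$\sigma:=\min\Big\{\frac{t_{\min}}k,\ \frac{\zeta}{64K}\Big\}\tag{9}$$
as long as the candidate interval $h$ passes the test
$$\hat V_j+Kh(h^p+\sigma)V_j\le\mathrm e^{-\zeta h/4}R_j.\tag{10}$$
Otherwise they restart at $t_{\min}$.

**Algorithm 1** (at sampling instant $t_j$).

1. Form the candidate $h=t_{\min}+(N_j+1)\sigma$.
2. If $h\le2t_{\min}$, or if $h\le\bar h$ and (10) holds, accept it and set $N_{j+1}=N_j+1$.
3. Otherwise reject it and set $N_{j+1}=0$.
4. Output $h_j=t_{\min}+N_{j+1}\sigma$ and shift $V_j$ into the register.

The algorithm takes $O(m)$ operations per sample and never evaluates $F$.

### C. Stability and interval guarantees

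**Theorem 1.** Let $F\in\mathcal P$ and use Algorithm 1 with either reference. Then $t_{\min}\le h_j\le\bar h$, and
$$V_{j+1}\le\mathrm e^{-\zeta h_j/4}R_j\tag{11}$$
holds for all $j\ge0$ under the nominal initialization and for all $j\ge m-1$ under every initialization. In particular, the mechanism has window $m$. The origin of (1) is globally exponentially stable, uniformly in $F$ and $\eta_0$.

*Proof.* See Appendix B.

**Theorem 2.** Let $F\in\mathcal P$ and $x_0\ne0$. For either reference and every initialization, Algorithm 1 yields
$$h_{\rm av}\ge\frac12\min\Big\{h^\star(F),\ \Big(\frac{\zeta}{32K}\Big)^{1/p}\Big\}.\tag{12}$$
If $F$ tolerates slow sampling and the averaged reference is used, then
$$h_{\rm av}\ge\frac12\min\Big\{\bar h,\ \Big(\frac{m\zeta}{32K}\Big)^{1/p}\Big\}.\tag{13}$$

*Proof.* See Appendix C.

The exponent $1/p$ does not rely on any increase of the sampled values. With the monotone reference and the nominal initialization, (12) holds together with $V_j\le\mathrm e^{-\zeta t_j/4}V_0$.

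### D. Converse results

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $n=2r$, let
$$\Omega=\operatorname{diag}(\mathrm il/r)_{l=1}^r,\qquad \xi_0=r^{-1/2}(1,\dots,1)\in\mathbb C^r.$$
Consider
$$F_0(x,\hat x)=\Omega x+\tfrac12\big(-\zeta+u\chi(u)\big)x,\qquad u=\log\frac{V(\hat x)}{V(x)},\tag{14}$$
where terms containing $\chi(u)$ are zero if $x=0$ or $\hat x=0$. This is a bank of weakly damped oscillators whose damping depends on the sampled energy. It satisfies $V_{j+1}<V_j$ for every interval length and every $x_j\neq0$, but a mechanism with a finite window cannot rely on this.

**Theorem 3.** For every $k$ there are constants $M_k\ge2$ and $A_k\ge1$ with the following property. Let $M\ge M_k$, suppose that
$$B:=(A_km\zeta)^{1/p}\le\frac1{20k},$$
and let $n\ge2mB$ be even. Then $F_0$ belongs to $\mathcal P$ and tolerates slow sampling. Every mechanism with window $m$, applied to $F_0$ from $x_0=\xi_0$ with its nominal initialization, satisfies $h_j\le B$ for all $j$.

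*Proof.* See Appendix D.

Let $h_{\rm opt}$ be the supremum, over all mechanisms with window $m$, of the infimum of $h_{\rm av}$ over all $x_0\neq0$ and all $F\in\mathcal P$ that tolerate slow sampling. The initialization is the nominal one. Theorems 1–3 give the following result.

**Corollary 1.** Let $M\ge M_k$. There are $c_0,c_1,c_2>0$, depending only on $k$ and $M$, such that for $m\zeta\le c_0$ and even $n\ge2m$,
$$c_1(m\zeta)^{1/\min\{m,k\}}\le h_{\rm opt}\le c_2(m\zeta)^{1/\min\{m,k\}}.$$
For fixed $m$ and sufficiently small $\zeta$, this holds in every even dimension, including $n=2$.

The next result shows that no refinement of the parameter sets brings Proposition 1 to this order when $p\ge2$.

**Theorem 4.** In every even dimension, each pair $(h,a)$ that is certified for $F_0$ satisfies
$$\min\{h,1\}\le11(a+\zeta).\tag{15}$$
If $11m\zeta<1$ and $x_0\ne0$, then every $m$-certified sampling sequence for $F_0$ satisfies $h_j\le11m\zeta$ for all $j$.

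*Proof.* See Appendix E.

The reason is that $U$ does not change when $x$ is rotated while $e$ is kept fixed. It cannot tell a harmless tangential error from a harmful radial one.

**Remark 1.** Dropping Assumption 1(c) costs at most one stored value. Let $m\ge2$ and $p=\min\{m-1,k\}$. Without (c), the difference of order $p+1$ is bounded by $Kh(h^p+\sigma/t_{\min})V_j$, as shown at the end of Appendix A. Use the filter (7) of order $p+1$, this error term in (10), and $\sigma=t_{\min}\min\{\frac1{k+1},\frac{\zeta}{64K}\}$. The proofs of Theorems 1 and 2 then apply with this $p$. Theorem 3 remains true for a larger class. Hence, for $m>k$, Corollary 1 holds without (c).

**Remark 2.** Unlike the bound in [1], inequality (11) concerns only the sampling instants. To see what happens in between, let $k\ge2$ and use the monotone reference with the nominal initialization. The function $\rho(\tau)=(V(\Phi_\tau(x_j))-V_j)/\tau$ is at most $-\zeta V_j/5$ at both ends of $[0,h_j]$. It also satisfies $|\rho''|\le CV_j$, with $C$ depending only on $M$. Hence
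$$V(x(t_j+\tau))\le\big(1-\zeta\tau/5+Ch_j^2\tau\big)V_j .$$
The relative overshoot is thus at most $Ch_j^3$, and it vanishes if candidates above $\sqrt{\zeta/(5C)}$ are rejected as well. With this cap and $m=2$, the proof of Theorem 2 still gives $h_{\rm av}$ of order $\sqrt\zeta$ on $F_0$. For small $\zeta$, Proposition 1 excludes an overshoot on $F_0$ only for $h\le11\zeta$, by (15).

**Remark 3.** The mechanisms in [2] that use an infinite-impulse-response filter or a reference function do not enforce (3). The window bounds above do not apply to them. They are still subject to (15).

## V. Example

We now compare the mechanisms on a linear system. Consider an unstable focus under proportional feedback,
$$\dot x=(1+\lambda)x-\hat x,\qquad x\in\mathbb C,\qquad\lambda=\mathrm i-\zeta/2.\tag{16}$$
The continuous loop $\dot x=\lambda x$ is a weakly damped oscillator. Assumption 1 holds with $M=2$ and every $k$.

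**Proposition 3.** There is $T_0>0$ such that the following holds for (16), all sufficiently small $\zeta$ and all $x_0\ne0$.

(i) Every sampling sequence that keeps $V_j$ bounded has $\limsup_{j\to\infty} t_j/j\le2\sqrt\zeta$.

(ii) Algorithm 1 with $m=k=3$ and $M=2$ yields $h_{\rm av}\ge0.6\sqrt\zeta$.

(iii) If $3m\zeta<T_0$, every $m$-certified sequence satisfies $h_j\le3m\zeta$ for all $j$.

*Proof.* See Appendix F.

Item (i) includes event-triggered sampling with an exact model. A window of length three thus attains at least 30% of the best possible average interval. To reach $0.6\sqrt\zeta$ with the same $V$, the mechanism of [1] needs $m\ge0.2/\sqrt\zeta$, however many parameter sets it uses.

## VI. Summary and outlook

Under the conditions of Corollary 1, a window of $m$ Lyapunov function values supports sampling intervals of order $(m\zeta)^{1/\min\{m,k\}}$ and no more. Extrapolation attains this order with the register of [1] and one counter. The hybrid Lyapunov bound with the same window can remain at order $m\zeta$, even for a linear system.

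These are statements about orders of magnitude, and we have not optimized the constants. Disturbances and measurement errors are not covered, and the filter (7) amplifies the latter by a factor of up to $2^p-1$. The optimal order for $p\ge3$ also remains open when (3) is required between the sampling instants as well.

## Appendix

### A. Proof of Proposition 2

Throughout, $t\le\bar h$, and $C$ denotes constants that depend only on $k$ and $M$.

*The flow.* For $y=\Phi_t(x)$ we have $|\dot y|\le M(2|x|+|y-x|)$. Hence $|y-x|\le2(\mathrm e^{1/6}-1)|x|\le|x|/2$.

We claim that $\|\Phi_t\|_{1,k}\le C$. Assumption 1(a) is invariant under the scaling $F\mapsto F(c\,\cdot)/c$, so it suffices to bound the derivatives at $|x|=1$. There $|(y,x)|\ge1$, and the derivatives of $F$ of orders $1,\dots,k$ are bounded by $M$ along the solution. Each $D^i\Phi_t$ solves a linear variational equation whose coefficient has norm at most $M$. Its forcing term is bounded by a polynomial in $M$ and the norms of the lower derivatives. Grönwall's inequality and induction on $i$ prove the claim.

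*One interval.* Let
$$v_1(y,x)=2y^\top F(y,x),\qquad v_2(y,x)=2|F|^2+2y^\top(D_yF)F.$$
Then $\|v_1\|_{2,k}\le C$ and $\|v_2\|_{2,k-1}\le C$. The increment $g_t:=V\circ\Phi_t-V$ satisfies
$$g_t(x)=\int_0^tv_1(\Phi_s(x),x)\,ds=-t\,d(x)+\int_0^t(t-s)\,v_2(\Phi_s(x),x)\,ds.\tag{17}$$
Along the solution, $|v_2|\le4M^2|(y,x)|^2\le13M^2V(x)$. Thus $g_t\le(-\zeta t+7M^2t^2)V\le-\frac12\zeta tV$ for $t\le2t_{\min}$. This proves (i).

For $h\ge t_{\min}$ we have $\zeta\le28M^2h$. Hence (17), the chain rule and Assumption 1(c) give
$$\|g_h\|_{2,k}\le Ch,\qquad\|g_h\|_{2,k-1}\le Ch^2,\qquad|\partial_tg_t|\le ChV\ \text{ for }t\le h.\tag{18}$$

*Equal intervals.* Put $\Delta g=g\circ\Phi_h-g$ and $\varphi(x)=\int_0^1F(\Phi_{sh}(x),x)\,ds$. Then $\Phi_h(x)=x+h\varphi(x)$ and $\|\varphi\|_{1,k}\le C$. Moreover,
$$\Delta g(x)=h\int_0^1Dg\big(x+sh\varphi(x)\big)\varphi(x)\,ds,$$
where the argument of $Dg$ has norm between $|x|/2$ and $3|x|/2$. It follows that $\|\Delta g\|_{2,l-1}\le Ch\|g\|_{2,l}$ for $1\le l\le k$. Applying this $p-1\le k-1$ times to the second bound in (18) yields
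$$|\Delta^{p-1}g_h|\le Ch^{p+1}V.\tag{19}$$

*Slowly growing intervals.* Let $\tau_i=h-(p-1-i)\sigma$, $z_0=y_0$ and $z_{i+1}=\Phi_h(z_i)$. By (i), all $y_i$ and $z_i$ have norms between $2^{-k}|y_0|$ and $2^k|y_0|$. Since $\Phi_h$ is $C$-Lipschitz,
$$|y_{i+1}-z_{i+1}|\le C\sigma|y_0|+C|y_i-z_i|,$$
and so $|y_i-z_i|\le C\sigma|y_0|$. The first and third bounds in (18) now give
$$|g_{\tau_i}(y_i)-g_h(z_i)|\le Ch\sigma V(y_0).$$
The sum in (6) equals $\sum_{i=0}^{p-1}(-1)^{p-1-i}\binom{p-1}ig_{\tau_i}(y_i)$. It therefore differs from $\Delta^{p-1}g_h(y_0)$ by at most $Ch\sigma V(y_0)$. Together with (19) and $V(y_0)\le4^kV(y_{p-1})$, this proves (ii). ∎

For Remark 1, note that $\|g_h\|_{2,k}\le Ch$ and $|\partial_tg_t|\le CV$ hold without Assumption 1(c). Hence $|\Delta^pg_h|\le Ch^{p+1}V$ for $p\le k$. The last step of the proof then bounds the difference of order $p+1$ by $C(h^{p+1}+\sigma)V\le Ch(h^p+\sigma/t_{\min})V$.

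### B. Proof of Theorem 1

The bounds on $h_j$ follow from $2t_{\min}\le\bar h$. Suppose that $j\ge m-1$ or that the initialization is nominal. The register then contains only values that occur in $Q_j$, so $V_j\le R_j\le Q_j$. If $h_j\le2t_{\min}$, then (11) follows from Proposition 2(i).

Now consider a candidate $h\in(2t_{\min},\bar h]$. By (9), $N_j\ge k\ge p$. We also have $j\ge p-1$, either because $j\ge m-1$ or because $N_j\le j$ under the nominal initialization. A positive counter value can only be reached by an increment, so $h_{j-l}=h-l\sigma$ for $1\le l\le p-1$. Proposition 2(ii) with $y_{p-1}=x_j$ gives
$$|V(\Phi_h(x_j))-\hat V_j|\le Kh(h^p+\sigma)V_j.\tag{20}$$
If the candidate is accepted, (10) and (20) imply (11). This proves (11), and hence (3), in all cases claimed.

For every initialization, Proposition 2(i) gives $Q_{m-1}\le(9/4)^{m-1}V_0$. For $j\ge m-1$, inequality (11) shows that $Q_j$ is nonincreasing and that $Q_{j+m}\le\mathrm e^{-\zeta t_{\min}/4}Q_j$. Since $t_j\le j\bar h$ and $V(x(t))\le\frac94V_j$ on $[t_j,t_{j+1}]$, uniform exponential stability follows. ∎

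### C. Proof of Theorem 2

Suppose that, from some index on, every candidate $h\le h_\circ$ is accepted. From one rejection up to the next, the intervals are $t_{\min},t_{\min}+\sigma,\dots,t_{\min}+N\sigma$, where $t_{\min}+(N+1)\sigma>h_\circ$. Since $\sigma\le t_{\min}$, their mean exceeds $h_\circ/2$. These blocks have bounded length, because candidates above $\bar h$ are rejected. Hence $h_{\rm av}\ge h_\circ/2$, and it remains to find $h_\circ$.

Candidates $h\le2t_{\min}$ are always accepted. Let $j\ge m$, consider a candidate $h\in(2t_{\min},h^\star(F)]$, and put $s=\log(R_j/V_j)\ge0$. By (20), the left side of (10) is at most
$$\big(\mathrm e^{-\zeta h/2}+2Kh(h^p+\sigma)\big)V_j.$$
We have $\mathrm e^{s-\zeta h/4}-\mathrm e^{-\zeta h/2}\ge\frac12(s+\zeta h/4)$ and $4K\sigma\le\zeta/8$. The candidate is therefore accepted if
$$32Kh^p\le\zeta+8s/h.\tag{21}$$
Using $s\ge0$ proves (12), and also (13) for $m=1$.

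For (13) with $m\ge2$, note that now $V_{i+1}\le\mathrm e^{-\zeta h_i/2}V_i$ for all $i$. Let $b=\min\{m-1,\lfloor h/(2\sigma)\rfloor\}$. Intervals grow by at most $\sigma$ per step, so $h_{j-l}\ge h-l\sigma\ge h/2$ for $1\le l\le b$. Thus, for $0\le l\le m-1$,
$$\log\frac{V_{j-l}}{V_j}\ge\frac{\zeta h}4\min\{l,b\}\ge\frac{\zeta h}4\cdot\frac{lb}{m-1}.$$
The inequality of arithmetic and geometric means gives $s\ge\zeta hb/8$. By (9), the right side of (21) is then at least
$$\zeta(b+1)\ge\min\Big\{m\zeta,\frac{\zeta h}{2\sigma}\Big\}\ge\min\{m\zeta,32Kh\}.$$
Since $h\le1$, condition (21) holds whenever $32Kh^p\le m\zeta$. ∎

### D. Proof of Theorem 3

We construct a system in $\mathcal P$ that reproduces the last $m$ samples of $F_0$ exactly and violates (3) at the next one.

*Step 1: The direction of the state.* Let $\xi(t)=\mathrm e^{\Omega t}\xi_0$. This curve lies on the unit sphere and has period $2\pi r$. For $\delta=|t-s|\le\pi r$,
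$$\tfrac13\min\{\delta,3\}\le|\xi(t)-\xi(s)|\le\delta.\tag{22}$$
The upper bound follows from $\|\Omega\|=1$. For the lower bound, write
$$|\xi(t)-\xi(s)|^2=\frac4r\sum_{l=1}^r\sin^2\frac{l\delta}{2r}=2-\frac2r\sum_{l=1}^r\cos\frac{l\delta}r .$$
If $\delta\le\pi$, this is at least $4\delta^2/(3\pi^2)\ge\delta^2/9$, because $\frac1r\sum_l(l/r)^2\ge\frac13$. If $\pi\le\delta\le\pi r$, the cosine sum is at most $1/(2\sin\frac\delta{2r})\le\frac{\pi r}{2\delta}\le\frac r2$, so the distance is at least $1$.

*Step 2: Perturbed systems.* Call a smooth function $\psi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ *admissible* if $\psi(v,v)=0$ and its derivatives of orders $0,\dots,k$ have norm at most $\frac12$ at all pairs of unit vectors. With $u$ as in (14), put
$$F_\psi(x,\hat x)=F_0(x,\hat x)+\tfrac12\chi(u)\,\psi\Big(\frac x{|x|},\frac{\hat x}{|\hat x|}\Big)\,x.$$
This map is positively homogeneous of degree one. Its nonlinear terms are supported where $\mathrm e^{-1}\le|\hat x|/|x|\le\mathrm e$. Hence $\|F_\psi\|_{1,k}\le M_k$ for some $M_k\ge2$. This constant depends only on $k$, since the derivatives of $\log|x|$ and $x/|x|$ have bounds independent of $n$. Moreover, $d=\zeta V$. Thus $F_\psi\in\mathcal P$, including for $\psi=0$.

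The matrix $\Omega$ is skew and $F_\psi-\Omega x$ is parallel to $x$. So if $x/|x|=\xi(t)$ at one time, this holds at all later times, for every $\psi$ and every sampling sequence.

On each interval, $u$ starts at zero and satisfies $\dot u=\zeta-u-\psi$ while $|u|\le1$. Since $|\zeta-\psi|\le1$, it never leaves this range. Therefore
$$\log\frac{V_{i+1}}{V_i}=-\zeta(1-\mathrm e^{-h_i})+I_i,\qquad I_i:=\int_{t_i}^{t_{i+1}}\mathrm e^{t-t_{i+1}}\psi\big(\xi(t),\xi(t_i)\big)\,dt.\tag{23}$$
For $\psi=0$, this formula holds for every nonzero initial state. Since $1-\mathrm e^{-t}\ge t/2$ for $t\le1$, we get $h^\star(F_0)=\bar h$.

*Step 3: Repeating the window.* Run the mechanism on $F_0$. Suppose that $j$ is the first index with $h:=h_j>B$. Put $i_0=\max\{0,j-m+1\}$ and $T=\min\{h,1\}$, so that $T>B$. Let $\psi$ be admissible with
$$I_i=0\qquad\text{for }i_0\le i<j.\tag{24}$$
Start the mechanism on $F_\psi$ from $(x_{i_0},\eta_{i_0})$, keeping the original time labels. By (23), (24) and induction, it sees the same states $x_{i_0},\dots,x_j$ and chooses the same intervals $h_{i_0},\dots,h_j$.

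Either $i_0=0$ and the initialization is nominal, or $m-1$ steps precede step $j$ in the new run. In both cases Definition 1 applies to this step, and the largest value in the window is $V_{i_0}$. By (23),
$$I_j\le\zeta\sum_{i=i_0}^j(1-\mathrm e^{-h_i})\le m\zeta T.$$
We will construct an admissible $\psi$ that satisfies (24) and
$$I_j\ge T^{p+1}/A_k.\tag{25}$$
Then $T^p\le A_km\zeta=B^p$, which contradicts $T>B$.

*Step 4: Choice of $\psi$.* Below, $\kappa\in(0,1]$ depends only on $k$ and is small enough for the derivative bounds in all three cases. Put $\beta(v)=\chi(400|v|^2)$. Then $\beta(v)=1$ for $|v|\le\frac1{20}$ and $\beta(v)=0$ for $|v|\ge\frac1{12}$. Note that the exponential weight in $I_j$ is at least $\frac13$ for $t\ge t_{j+1}-1$.

*Case 1: $h>1$.* Take
$$\psi(v,\hat v)=\kappa\big(1-\beta(v-\hat v)\big)\ge0.$$
It vanishes on the earlier intervals, since there $|\xi(t)-\xi(t_i)|\le B\le\frac1{20}$. On at least half of $[t_{j+1}-1,t_{j+1}]$, the distance from $t-t_j$ to $2\pi r\mathbb Z$ is at least $\frac14$. There $\psi=\kappa$ by (22). Hence $I_j\ge\kappa/6$.

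*Case 2: $h\le1$ and $p=k$.* With $\xi^*=\xi(t_j+h/2)$, take
$$\psi(v,\hat v)=\kappa h^k\,\beta\Big(\frac{v-\xi^*}h\Big)\,\beta\Big(\frac{\hat v-\xi(t_j)}h\Big)\ge0 .$$
Its derivatives up to order $k$ are bounded independently of $h$ and $n$. For $t\in[t_{i_0},t_j]$ we have
$$h/2\le t_j+h/2-t\le mB+\tfrac12\le\pi r,$$
so $|\xi(t)-\xi^*|\ge h/6$ by (22). This gives (24). For $t=t_j$, it also shows that the two cutoffs are never both nonzero at $v=\hat v$, so $\psi(v,v)=0$. On the last interval, $\psi=\kappa h^k$ for $|t-t_j-h/2|\le h/20$. Hence $I_j\ge\kappa h^{k+1}/30$.

*Case 3: $h\le1$ and $p=m<k$.* Now $t_j-t_{i_0}\le kB\le1$. Using the real inner product, let $\vartheta(v)=\langle v,\Omega\xi(t_j)\rangle$ and
$$\theta(t):=\vartheta(\xi(t))=\frac1r\sum_{l=1}^r\frac lr\sin\frac{l(t-t_j)}r .$$
Then $\theta(t_j)=0$ and $|\theta|\le1$. For $|t-t_j|\le1$ we have $\dot\theta\ge\frac13\cos1\ge\frac16$. Take
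$$\psi(v,\hat v)=\kappa\big(\vartheta(v)-\vartheta(\hat v)\big)P(\vartheta(v))$$
with a polynomial $P$ of degree at most $\ell:=j-i_0\le m-1$.

The conditions (24) are $\ell$ homogeneous linear equations for $\ell+1$ coefficients, so they have a solution $P\ne0$. In $I_i$, the factor multiplying $P(\theta(t))$ is positive on $(t_i,t_{i+1})$. Hence $P$ has a root in each of the $\ell$ disjoint intervals $(\theta(t_i),\theta(t_{i+1}))\subset[-1,0]$. It therefore has degree exactly $\ell$ and no other roots, and we normalize it to be monic. Its coefficients are then at most $2^k$ in modulus, so $\psi$ is admissible.

On the last interval,
$$\theta P(\theta)\ge\theta^{\ell+1}\ge\theta^m\ge\big((t-t_j)/6\big)^m .$$
Hence $I_j\ge\kappa h^{m+1}/\big(3\cdot6^m(m+1)\big)$.

In all three cases, (25) holds with $A_k=3\cdot6^k(k+1)/\kappa$. ∎

### E. Proof of Theorem 4

Let $(h,a)$ be certified, and put $T=\min\{h,1\}$ and $s=T/2$. Start at $\tau=0$ from $e=0$ and $x=c\,\xi_0$. Since $F_0$ is homogeneous, we may take $c>0$ so small that all states below lie in the neighborhood of Proposition 1.

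First flow for time $s$. Then $\log V$ decreases by $u_1=\zeta(1-\mathrm e^{-s})\le\zeta s\le\frac14$, and
$$q:=\frac{|e|}{|x|}=\big|\mathrm e^{u_1/2}\xi(0)-\xi(s)\big|.$$
For unit vectors $v,w$, we have $|bv-w|^2=(b-1)^2+b|v-w|^2$. With (22) and the triangle inequality, this gives
$$s/3\le q\le\mathrm e^{1/8}-1+\tfrac12<\mathrm e^{1/2}-1 .$$

Now replace $x$ by $|x|e/|e|$, keeping $e$ and $\tau$. This changes neither $V$ nor $U$. For the new $\hat x=x+e$, the value of $u$ is $u_2=2\log(1+q)\in[s/2,1]$.

Flow again for time $s$. Since $\dot u=\zeta-u$, the value of $u$ stays in $[0,1]$, and $\log V$ changes by
$$(u_2-\zeta)(1-\mathrm e^{-s})\ge\tfrac38s^2-\zeta s.$$

Proposition 1 applies to both flows. Initially $U=V$, and always $V\le U$, so the total change of $\log V$ is at most $aT$. Thus
$$aT\ge\tfrac38s^2-2\zeta s=\tfrac3{32}T^2-\zeta T,$$
which implies (15).

Finally, consider an $m$-certified sequence, and suppose that $j$ is the first index with $h_j>11m\zeta$. By (23) with $\psi=0$,
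$$a_jh_j\le\log(Q_j/V_j)\le(m-1)\zeta h_j.$$
Then (15) gives $\min\{h_j,1\}\le11m\zeta$, a contradiction. ∎

### F. Proof of Proposition 3

During flows of (16), the complex ratio $w=e/x$ satisfies
$$\dot w=(w-\lambda)(1+w),\qquad\frac{d}{dt}\log V=-\zeta-2\operatorname{Re}w.\tag{26}$$
From $w(0)=0$ we get $w(t)=-\lambda t+\frac12(\lambda^2-\lambda)t^2+O(t^3)$, uniformly in $\zeta$. Hence the change of $\log V$ over an interval of length $h$ is
$$G(h)=2\log\Big|\frac{1+\lambda\mathrm e^{(1+\lambda)h}}{1+\lambda}\Big|=-\zeta h+\frac{h^3}3+O(\zeta h^2+h^4).\tag{27}$$
Choose $T_0>0$, independent of $\zeta$, so small that $G(h)\ge-1.1\zeta h+0.3h^3$ for $h\le T_0$.

(i) For $\zeta=0$ and all $h>0$,
$$\mathrm e^{G(h)}=1+\mathrm e^h(\sinh h-\sin h)>1 .$$
For $\zeta\le\frac12$ and $h\ge4$, we have $G(h)\ge2\log(\mathrm e^{3h/4}-1)-\log2\ge h$. By compactness, $G(h)\ge2\zeta h$ for all $h\ge T_0$ if $\zeta$ is small.

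For $h\le T_0$, substitute $h=z\sqrt\zeta$ and use that $0.3z^3-3.1z+4>0$ for $z\ge0$. In both ranges we obtain
$$G(h)\ge2\zeta(h-2\sqrt\zeta).$$
Summation gives $\log(V_j/V_0)\ge2\zeta(t_j-2j\sqrt\zeta)$, which proves (i).

(ii) By (27), $h^\star=(1+o(1))\sqrt{3\zeta/2}$ as $\zeta\to0$. This is eventually smaller than $(\zeta/(32K))^{1/3}$. Since $\frac12\sqrt{3/2}>0.6$, the claim follows from (12).

(iii) Let $(h,a)$ be certified, $T=\min\{h,T_0\}$ and $s=T/2$. We argue as in Appendix E. During the first flow, $\log V$ changes by at least $-1.1\zeta s$, and afterwards $|w|=|\lambda|s+O(s^2)$. Rotate $x$, keeping $e$, so that $w$ becomes negative real.

During the second flow, (26) gives $\operatorname{Re}\dot w=O(\zeta+s)$. After reducing $T_0$ if necessary, we thus have $\operatorname{Re}w\le-0.9s$ for small $\zeta$. So $\log V$ changes by at least $1.8s^2-\zeta s$. Adding both changes and applying Proposition 1 yields
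$$a\ge0.45T-1.1\zeta .$$

Suppose that $j$ is the first index of an $m$-certified sequence with $h_j>3m\zeta$. Since $G(h_i)\ge-1.1\zeta h_i$ for $i<j$, we get $a_j\le1.1(m-1)\zeta$. Hence $\min\{h_j,T_0\}\le1.1m\zeta/0.45<3m\zeta$, a contradiction. ∎
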